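# Learnability of Pregroup Grammars by Cancellation Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Béchet, Foret and Tellier proved that pregroup grammars whose categories are determined by their words and feature tags are learnable, in Gold's sense, from feature-tagged examples. This paper gives a short proof of that theorem. First, the language of a grammar is seen to depend only on a table recording which of its atoms cancel. The tags fix the size of this table, so only finitely many languages compete with the target. Then, a learner that counts short sentences is shown to find the target among them. The proof does not normalize grammars or bound their exponents, and it holds for every order on the primitive categories.

*Keywords:* Pregroup grammars, identification in the limit, positive examples, feature tags, categorial grammars.

## 1. Introduction

Pregroup grammars (PGs) were introduced by Lambek [11]. They attach strings of atoms to words, and accept a sentence when its atoms cancel down to the sentence category. Even with one category per word, they cannot be learned from plain strings in Gold's model [8, 2].

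The main learnability theorem of Béchet, Foret and Tellier [2, Theorem 4.4] shows that a modest annotation is enough. Each word is tagged with the multiset of primitive categories in its category, while their positions and exponents stay hidden. The class $\mathcal G_f$ of grammars in which a word and a tag determine the category is then learnable. The only earlier proof known to us is that of [2], which rests on a normalization of exponents.

We count languages rather than grammars, and this makes normalization unnecessary. Section 2 recalls how PGs parse. Section 3 proves two short lemmas, from which Section 4 derives the theorem. This proof is self-contained. Section 5 adds two complements on which it does not depend.

## 2. Pregroup grammars

### 2.1. Background

**Definition 2.1 (Free pregroup).** Let $(P,\le)$ be a finite poset of *primitive categories*. An *atom* is a symbol $p^{(i)}$ with $p\in P$ and $i\in\mathbb Z$. We write $p^l,p,p^r$ for $p^{(-1)},p^{(0)},p^{(1)}$. A *category* is a string of atoms, and its *width* is its length.

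Put $p^{(i)}\sqsubseteq q^{(i)}$ if $i$ is even and $p\le q$, or if $i$ is odd and $q\le p$. For categories, $X\le Y$ means that $Y$ is obtained from $X$ by finitely many steps of the following kinds, applied anywhere in the string:

- **(C)** erase $p^{(i)}p^{(i+1)}$;
- **(E)** insert $p^{(i+1)}p^{(i)}$;
- **(R)** replace an atom $x$ by an atom $y$ with $x\sqsubseteq y$.

Buszkowski's deduction system [4], used in [2], defines the same relation. Apart from identity and cut, each of its rules adds one such step at one end of a chain.

**Definition 2.2 (Pregroup grammar).** A PG on $(P,\le)$ is a triple $G=(\Sigma,I,s)$, where $\Sigma$ is a finite alphabet of words, $I(v)$ is a finite set of categories for each $v\in\Sigma$, and $s\in P$. Its language $\mathcal L(G)$ consists of the strings $v_1\cdots v_n$ such that $X_1\cdots X_n\le s$ for some $X_i\in I(v_i)$. The grammar is *$k$-valued* if $|I(v)|\le k$ for all $v$, and *rigid* if it is 1-valued.

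### 2.2. Parsing

A pair of atoms *cancels* if it has the form $(p^{(i)},q^{(i+1)})$ with $p^{(i)}\sqsubseteq q^{(i)}$, or equivalently with $q^{(i+1)}\sqsubseteq p^{(i+1)}$. An atom $x$ is *final* if $x\sqsubseteq s$. A category is *reducible* if successive erasures of adjacent cancelling pairs can bring it to a single final atom.

The following standard parsing criterion is due to Lambek [11], and [2] also relies on it. We include a proof for completeness.

**Lemma 2.3 (Lambek).** *$X\le s$ if and only if $X$ is reducible.*

*Proof.* Erasing a cancelling pair is a step (R) followed by a step (C), so a reducible $X$ satisfies $X\le s$.

Conversely, $s$ is reducible, so it suffices to show that $X$ is reducible whenever one step leads from $X$ to a reducible $Y$. For (C) this is clear. For (R) it holds because lowering an atom in $\sqsubseteq$ preserves cancelling pairs and final atoms.

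For (E), write $X=UV$ and $Y=UyzV$, with $y=p^{(i+1)}$ and $z=p^{(i)}$. Follow a reduction of $Y$ until $y$ or $z$ is about to be erased. The string is then $U'yzV'$, where $U',V'$ come from $U,V$ by erasures. Since $(y,z)$ does not cancel, there are two cases.

- $U'=U''x$ and $(x,y)$ is erased. Then $x\sqsubseteq z$, and $U''zV'$ is reducible.
- $V'=xV''$ and $(z,x)$ is erased. Then $x\sqsubseteq y$, and $U'yV''$ is reducible.

Either way, $U'V'$ is reducible by the case (R). Hence so is $UV$. ∎

In particular, given $G$ and a string, one can decide whether the string is in $\mathcal L(G)$.

## 3. Learning

### 3.1. Background

**Gold's model.** A *text* for a language $L$ is a sequence $e_1,e_2,\dots$ whose set of terms is $L$. A class of grammars is *learnable* [8] if there is a computable map $\varphi$, from finite lists of strings to the class, with the following property. On every text for the language $L$ of a grammar in the class, $\varphi(e_1,\dots,e_n)$ is eventually one fixed grammar with language $L$.

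**Conventions.** Words and primitive categories are named by integers. The data $\Sigma$, $(P,\le)$ and $s$ may be prescribed for a whole class, or may vary with the grammar and be unknown to the learner. Our proofs cover both readings. Each class considered below is defined by a decidable condition, so it has a computable listing $H_1,H_2,\dots$

### 3.2. Known results – a review

**The earlier proof.** Feature tags adapt to PGs the semantic types used in [7]. The proof in [2] first treats $k$-valued grammars of width less than $N$. Repeated shifts close the gaps between exponents, much as in Preller's centred dictionaries [13]. This bounds the exponents, leaves finitely many grammars up to renaming, and gives a learner for each pair $(N,k)$. A further algorithm estimates $N$ and $k$ from the tags and switches between these learners.

Shifts require care when the order on $P$ is not equality. If $p<q$, then $s\,q^{(3)}p^{(4)}$ is reducible, but the shift by one used in [2] turns it into $s\,q^{(2)}p^{(3)}$, which is not. Shifting by two repairs this. In our proof the question does not arise.

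**Ideas used here.** Learning by enumeration is due to Gold [8]. Confining the target to finitely many languages is the idea behind Angluin's finite thickness [1], and Shinohara [14] combines it with the removal of unused rules. Comparing languages on strings of bounded length is Kanazawa's device [10], and is also mentioned in [2]. Lemma 3.3 is a form of this classical reasoning. Treating a tagged word as a single lexical item is implicit in [2] and explicit in Delpeuch [6].

Our contribution is to replace normalization by Lemma 3.1, and to apply that lemma directly to tagged words.

### 3.3. Learnability for prescribed widths

**Lemma 3.1 (Tables).** *Fix a finite alphabet $A$ and a width $w(a)\ge0$ for each $a\in A$, and let $m=\sum_a w(a)$. The PGs on the alphabet $A$ that give each $a$ exactly one category, of width $w(a)$, generate at most $2^{m^2+m}$ distinct languages. This holds even if $(P,\le)$ and $s$ vary.*

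*Proof.* Call the $m$ pairs $(a,i)$ with $1\le i\le w(a)$ *slots*. A grammar fills slot $(a,i)$ with the $i$th atom of the category of $a$. Its *table* marks the ordered pairs of slots whose atoms cancel, and the slots whose atom is final. There are at most $2^{m^2+m}$ tables.

Given a string over $A$, replace each letter $a$ by $(a,1)\cdots(a,w(a))$. By Lemma 2.3, the string is generated exactly when erasures of adjacent marked pairs can bring the result to a single marked slot. So the table determines the language. ∎

**Example 3.2.** Let $n<o$ be the only strict inequality in $P=\{\pi,s,o,n\}$, and number the slots as follows.

| word | he | loves | cats |
|---|---|---|---|
| category | $\pi$ | $\pi^r\ s\ o^l$ | $n$ |
| slots | 1 | 2, 3, 4 | 5 |

The table marks the pairs $(1,2)$ and $(4,5)$, and the slot $3$. Replacing $\pi,\pi^r$ by $\pi^{(i)},\pi^{(i+1)}$ for $i\in\mathbb Z$ gives infinitely many grammars with this one table.

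The learner will not need to know which tables occur, or which grammars are equivalent. Finiteness alone is enough.

**Lemma 3.3 (Selection).** *Let $(L_j)_{j\in J}$, with $J\subseteq\mathbb N$, be a family of languages over a finite alphabet that has only finitely many distinct members. Let $e_1,e_2,\dots$ be a text for a member $L$.*

*At stage $n$, call $j\in J$ a candidate if $j\le n$ and $e_1,\dots,e_n\in L_j$. Select the candidate whose language has the fewest strings of length at most $n$, taking the least index in a tie. Then, from some stage on, the selected index is $j_0=\min\{j\in J\mid L_j=L\}$.*

*Proof.* From stage $j_0$ on, $j_0$ is a candidate. Let $K\ne L$ be a member of the family.

- If $L\not\subseteq K$, a string of $L\setminus K$ eventually appears in the text. After that, no index of $K$ is a candidate.
- If $L\subsetneq K$, then for all large $n$, $K$ has more strings of length at most $n$ than $L$. Every index of $K$ then loses to $j_0$.

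There are finitely many $K$, so eventually only indices of $L$ can be selected. These tie, and $j_0$ is the least. ∎

The two lemmas also give Theorem 3.7 of [2], although we shall not need it.

**Corollary 3.4.** *For all $\Sigma$, $k$ and $N$, the $k$-valued PGs on $\Sigma$ whose categories have width less than $N$ are learnable from strings.*

*Proof.* Split each word into one copy for each of its categories. This gives a rigid grammar on a subset of $\Sigma\times\{1,\dots,k\}$, whose language projects onto the original one. There are finitely many such subsets and choices of widths, so by Lemma 3.1 the class has finitely many languages. Apply Lemma 3.3 to $L_j=\mathcal L(H_j)$, and output the selected grammar, or $H_1$ if there is no candidate. The selection is computable by Lemma 2.3. ∎

## 4. Learning from feature-tagged examples

### 4.1. Conditions of learning

The following definitions come from [2].

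**Definition 4.1 (Feature-tagged language).** The *tag* $f(X)$ of a category $X$ is the multiset of its primitive categories. For instance, $f(\pi^rso^l)=\{\pi,s,o\}$ and $f(nn^l)=\{n,n\}$. For $G=(\Sigma,I,s)$, put
$$FT(G)=\{\langle v_1,f(X_1)\rangle\cdots\langle v_n,f(X_n)\rangle \mid X_i\in I(v_i),\ X_1\cdots X_n\le s\}.$$
The finite set of *tagged symbols* of $G$ is
$$\operatorname{lex}(G)=\{\langle v,f(X)\rangle\mid v\in\Sigma,\ X\in I(v)\}.$$

**Definition 4.2.** $\mathcal G_f$ is the class of PGs such that $f$ is injective on every $I(v)$.

No bound is placed on widths, on exponents, or on the number of categories of a word.

**Theorem 4.3 (Béchet, Foret and Tellier).** *The class $\mathcal G_f$ is learnable from feature-tagged examples. That is, there is a computable $\varphi$ with values in $\mathcal G_f$ such that, for every $G\in\mathcal G_f$ and every text $e_1,e_2,\dots$ for $FT(G)$, the sequence $\varphi(e_1,\dots,e_n)$ is eventually one fixed grammar $H$ with $FT(H)=FT(G)$.*

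### 4.2. Learning algorithm

Let $H_1,H_2,\dots$ be a computable listing of $\mathcal G_f$.

> **Algorithm $\varphi$**, on input $e_1,\dots,e_n$.
>
> 1. Let $A_n$ be the set of tagged symbols occurring in the input.
> 2. Among $H_1,\dots,H_n$, keep those $H$ with $\operatorname{lex}(H)=A_n$ and $e_1,\dots,e_n\in FT(H)$.
> 3. Output the first of them that minimizes the number of strings of length at most $n$ in $FT(H)$. If none was kept, output $H_1$.

*Proof of Theorem 4.3.* The algorithm is computable by Lemma 2.3. Let $L=FT(G)$, and let $A\subseteq\operatorname{lex}(G)$ be the set of tagged symbols occurring in $L$. Since $A$ is finite, $A_n=A$ for all large $n$. From then on, $\varphi$ performs the selection of Lemma 3.3 with
$$J=\{j\mid\operatorname{lex}(H_j)=A\},\qquad L_j=FT(H_j).$$
It remains to check the two hypotheses of that lemma.

*The family contains $L$.* Delete from $G$ every category $X\in I(v)$ with $\langle v,f(X)\rangle\notin A$. No sentence of $L$ uses these categories, so the result is some $H_j$ with $j\in J$ and $FT(H_j)=L$.

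*The family has finitely many distinct members.* Let $j\in J$. By Definition 4.2, each symbol $\langle v,M\rangle\in A$ comes from exactly one category of $v$ in $H_j$. Thus $FT(H_j)$ is the language of the rigid grammar on $A$ that assigns this category to $\langle v,M\rangle$. The category has width $|M|$, which does not depend on $j$. So Lemma 3.1 applies. ∎

## 5. Further properties

### 5.1. Sets of examples

The learner built in [2] takes a list of examples, as ours does, but the general definition in that paper speaks of finite sets. In general this is a stronger requirement [12]. Here it can be met by treating finite languages separately. For this refinement only, we borrow the shifts of [2], taken by steps of two.

**Property 5.1.** *Theorem 4.3 holds with a learner that depends only on the set $S$ of examples seen.*

*Proof.* Let $A$ be the set of tagged symbols in $S$, and $m$ the total size of their tags. We first show that the following test is decidable: is $S=FT(H)$ for some $H\in\mathcal G_f$ with $\operatorname{lex}(H)=A$?

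Words and primitive categories absent from $A$, other than $s$, do not affect the table. Neither does the name of $s$ if it is absent from $A$. So finitely many choices of $\Sigma$, $(P,\le)$ and $s$ suffice, and each tag has finitely many orderings.

Exponents in $[-3m,3m]$ also suffice. To see this, sort the exponents of $H$ together with $0$. If two consecutive values differ by at least $4$, move all exponents beyond that gap two units towards $0$. This preserves parities and the truth of all equations $u'=u+1$ and $u=0$, so it preserves the table. Repeat until all gaps are at most $3$.

We can therefore compute a finite list of grammars to try. Each $FT(H)$ is the language of a PG, and a PG can be effectively converted into an equivalent context-free grammar [3, 5]. It is decidable whether a context-free grammar generates exactly a given finite set [9]. So the test is decidable.

If the test succeeds, output the first grammar found. Otherwise, apply $\varphi$ to $S$ listed without repetition. The order of this list does not affect $\varphi$.

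If the target $L$ is finite, then eventually $S=L$, and the output is constant and correct. If $L$ is infinite, then $A$ stabilizes and $|S|$ tends to infinity. By Lemma 3.1 the test eventually always fails. The outputs are then those of $\varphi$ on the text with repetitions removed, and these converge correctly. ∎

### 5.2. Data constraints

Independently of learnability, [2] describes the grammars compatible with the data by constraints on integer variables. Lemma 2.3 gives such a description directly.

Fix $(P,\le)$ and $s$. As in [2], give each element of the tag of each tagged symbol a position variable $x$ and an exponent variable $u$. A grammar of $\mathcal G_f$ having that symbol evaluates these variables by reading the corresponding category, with equal elements taken from left to right.

For a tagged sentence $e$, choose an ordering of the tag of each of its symbols, and write out the resulting string of primitive categories. Then choose a way of erasing adjacent comparable pairs until a single $p\le s$ remains. Record these choices by the conjunction of:

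- the inequalities $x<x'$ that express the orderings;
- for each erased pair $(p,p')$, the equation $u'=u+1$, with $u$ even if $p<p'$ and $u$ odd if $p'<p$;
- the equation $u=0$ for the remaining element.

Let $C(e)$ be the disjunction over all choices. A grammar $G$ *satisfies* $C(e)$ if $\operatorname{lex}(G)$ contains the symbols of $e$ and the formula evaluates to true.

**Property 5.2.** *Let $G,G'\in\mathcal G_f$. Then $G$ satisfies $C(e)$ for every $e\in FT(G')$ if and only if $FT(G')\subseteq FT(G)$.*

*Proof.* A conjunction holds in $G$ exactly when its orderings are those of $G$, its erased pairs cancel, and its remaining atom is final. By Lemma 2.3, $G$ satisfies $C(e)$ if and only if $e\in FT(G)$. ∎

**Remark.** This is the equivalence of [2, Theorem 5.8], for formulas built without the deduction rules of that paper. Some change is needed, because those rules, read literally, compare positions in different words after a merge.

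For example, order $P=\{p,q,s\}$ by equality. Let $G'$ assign $q$, $q^rsp^l$ and $p$ to $a$, $b$ and $c$, and let $G$ assign $q^rp^rs$ to $b$ instead. The only sentence of $G'$ is $abc$, which $G$ rejects. Yet $G$ satisfies the branch of those rules that cancels the two occurrences of $q$, merges, and then treats the $p$ of $c$ (position 1) as the left partner of the $p$ of $b$ (position 2).

## 6. Conclusion

Parsing depends on exponents and on the order of primitive categories only through a finite cancellation table, and feature tags reveal the size of that table. This is enough for a single enumerative learner to identify the whole class $\mathcal G_f$. Like the original theorem, the result asserts computability and makes no claim about running time.
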